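\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Max-Consensus Is Complete for Total Functions of Quantized States Over an Unknown Fast-Fading Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize, up to a polynomial, the time needed to compute a function exactly by exploiting interference when the fading coefficients are unknown. There are $n$ labelled agents with $q$ possible states each, and one noiseless receiver with perfect feedback. An iteration has a fixed number of channel uses. Fading is independent across agents and iterations, with finite variance and a density of bounded variation, as in the Rayleigh and Rician models. We prove that if any protocol computes a total function with success probability $2/3$ in $T$ iterations, then the function is computed deterministically by $\mathrm{poly}(T,\log nq)$ runs of max-consensus. Conversely, one iteration per run suffices. For symmetric functions on a fixed state set, the two costs agree up to a constant factor. In particular, the exact median and the exact average require $\Theta(n)$ iterations on this channel, as they do with time division.
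\end{abstract}

\section{Introduction}
In a consensus problem, each agent holds an \textit{information state}, and all agents have to learn a prescribed function of these states. The two most studied choices are the average, see \cite{olfati}, and the maximum, see \cite{nejad}.

On a wireless medium, simultaneous transmissions add up at the receiver, and this can be used for computing, see \cite{nazer,robust}. Which functions benefit is a basic question of the subject, asked explicitly for the ideal channel in \cite{robust}. With exactly known gains and no noise, every function can be computed in one channel use, see \cite{harness}. With unknown fading, the available general schemes return approximations, see \cite{robust,bjelakovic}.

The maximum is an exception. Interference has been used to find it in \cite{abari,ideal,scalable}. Molinari, Agrawal, Sta\'nczak and Raisch \cite{source} designed a protocol for \emph{exact} max-consensus that needs no knowledge of the fading coefficients, and their simulations show savings over time division in large networks. This leaves a natural question. Which other functions can be computed exactly and quickly in spite of unknown fading?

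We show that they are precisely the functions that can be built from few maxima. Let $f$ be a \emph{total} function, i.e., one defined for all state vectors, of $n$ labelled agents with $q$ possible states each. Let $\rk(f)$ be the least number of adaptively chosen max-consensus runs that determine $f$. Let $T^*(f)$ be the least number of iterations in which an arbitrary randomized protocol computes $f$ over a noiseless fast-fading channel with one receiver and perfect feedback (Assumption~\ref{as:channel}). Our main result, Theorem~\ref{th:main}, is
\begin{equation}\label{eq:main}
T^*(f)\;\le\;\rk(f)\;\le\;C\,T^*(f)^{34}\ln^{40}(nq).
\end{equation}
In this sense max-consensus is \emph{complete} for the channel. The exponents are not optimized, but some polynomial loss is unavoidable (Example~\ref{ex:xor}). For states with polylogarithmically many bits, \eqref{eq:main} identifies the total functions that are computable in polylogarithmic time. This class is the same for all admissible fading laws, however concentrated they are, and deterministic on-off signalling already attains it when the coefficients are positive. For symmetric functions on a fixed state set, Theorem~\ref{th:sym} determines $T^*(f)$ up to a constant factor.

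The lower bounds concern one receiver. They therefore hold in star networks, and for every protocol that has to work in all strongly connected networks, as in \cite{source}. They are not claimed for each individual topology.

To our knowledge, no such characterization was known for a fading channel. Giridhar and Kumar \cite{giridhar} separated type-threshold from type-sensitive symmetric functions in networks where colliding packets are lost. Theorem~\ref{th:sym} finds a similar boundary when arbitrary analog superposition is allowed. The quantity $\rk(f)$ is the decision tree rank of Ehrenfeucht and Haussler \cite{eh}, in the form given for general alphabets by Barcel\'o, Kozachinskiy and Steifer \cite{bks}. The closest earlier theorem is due to Chattopadhyay, Dahiya, Mande, Radhakrishnan and Sanyal \cite{cdmrs}. Following Nisan's work on depth \cite{nisan}, they showed that randomization reduces the rank of a total Boolean function at most polynomially, up to logarithmic factors. Their exponent is much smaller than ours, but their algorithms are decision trees. Our protocols make analog measurements of all agents at once, with unlimited precision and dynamic range. The main new step, Lemma~\ref{lem:split}, deals with these measurements.

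Section~\ref{sec:model} defines the model, and Section~\ref{sec:upper} gives the protocols. Symmetric functions are treated in Section~\ref{sec:sym} and general functions in Section~\ref{sec:main}. Section~\ref{sec:concl} concludes.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order. Total variation distance is denoted by $\TV$, and $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. Applied to random variables, both refer to their laws. Recall that $H$ is a metric, that $\TV\le\sqrt2H$, and that $H^2$ is jointly convex and subadditive over products.

For a $d\times d$ matrix $G\succeq0$ with pseudoinverse $G^+$, let $\|u\|_G^2=u^\top G^+u$ if $u$ is in the range of $G$, and $\infty$ otherwise. For a matrix $V$, $\|V\|_G^2$ is the sum of these quantities over its columns. We use three elementary facts.
\begin{itemize}
\item If $\|V\|_G$ is finite, then $VV^\top\preceq\|V\|_G^2\,G$.
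\item If $G'\succeq G/2$, then $\|u\|_{G'}^2\le2\|u\|_G^2$.
\item If $G=\sum_jV_jV_j^\top$, then $\sum_j\|V_j\|_G^2\le d$, and $\|u\|_G$ is the least Euclidean norm of a coefficient vector expressing $u$ through the columns of the $V_j$.
\end{itemize}
The letters $C$ and $c$ denote large and small positive constants, which may change from line to line. They depend only on the parameters $d$ and $\mu$ of Assumption~\ref{as:channel}, as do the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$.

\section{System Description}\label{sec:model}
\subsection{Consensus on a Function}
There are $n\ge2$ agents, each of which knows its label. Agent $j$ holds a state $x_j$ in a set $S\subset\R$ with $q\ge2$ elements. The goal is to determine $f(x)$, where $f$ is a given function on $S^n$ with arbitrary range. Throughout,
\[
\Lambda:=\ln(nq).
\]
A protocol for real-valued states also works on every finite $S$, so our lower bounds apply to it.

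A \textbf{literal} is a pair $(j,a)\in[n]\times S$. The vector $x$ \emph{holds} it if $x_j=a$. A \textbf{box} is a nonempty product set $\rho=\rho_1\times\dots\times\rho_n\subseteq S^n$. If $a\in\rho_j$, then $(j,a)$ is a \emph{literal of} $\rho$. Otherwise, $\rho$ \emph{excludes} $(j,a)$.

\subsection{Repeated Max-Consensus: The Benchmark}
A \emph{priority} numbers the literals from $1$ to $nq$. In a \textbf{run}, agent $j$ starts with the number of $(j,x_j)$, and the agents achieve max-consensus on these numbers. A run thus reveals the highest literal held by $x$.

\begin{definition}[Rank \cite{eh,bks}]
The rank $\rk(f)$ is the least number of runs that determine $f(x)$ for every $x\in S^n$, where each priority is a deterministic function of the earlier outcomes.
\end{definition}

A run can reveal the state of any chosen agent, so $\rk(f)\le n$.

\subsection{Fading Multiple Access Channel}
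\begin{definition}[Channel]
In one iteration, agent $j$ chooses a signal $V_j\in\R^{d\times d}$, and the receiver obtains
\begin{equation}\label{eq:channel}
Y=\sum_{j=1}^nV_j\,\xi_j\in\R^d,
\end{equation}
where $\xi_j\in\R^d$ contains the fading coefficients of agent $j$.
\end{definition}

\begin{assumption}[Fading]\label{as:channel}$ $
\begin{itemize}
\item[(A1)] The dimension $d\ge2$ is fixed.
\item[(A2)] All fading coefficients, over all agents and iterations, are independent with a common law $\mu$. The law is known, but nobody is told the realizations.
\item[(A3)] The law $\mu$ has finite variance and a density of bounded variation.
\end{itemize}
\end{assumption}

The system of \cite{source} is the case in which $d=2$, $\mu$ is Rayleigh or Rician, and $V_j$ has one nonzero column, consisting of a data symbol and a pilot. Exponential, uniform and Gaussian laws also satisfy (A3). Additional columns accommodate complex Gaussian fading and a fixed number of antennas.

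By (A3), the density is bounded, and a shift by $s$ moves $\mu$ by at most $C|s|$ in total variation. The density is also bounded away from zero on some interval. Hence
\begin{equation}\label{eq:mix}
\mu=\omega\mu_1+(1-\omega)\mu_2,\qquad 0<\omega<1,
\end{equation}
where the density of $\mu_1$ is the square of a compactly supported Lipschitz function. A shift by $s$ moves $\mu_1$ by at most $Cs^2$ in $H^2$. We generate coefficients according to \eqref{eq:mix}, and call a coefficient \emph{smooth} if it was drawn from $\mu_1$.

\subsection{Admissible Protocols}
All parties share a random seed $\tau_0$, independent of the states and the fading. All of them see every channel output. The \textbf{transcript} is $\tau=(\tau_0,Y_1,\dots,Y_T)$. A protocol assigns measurably, to every conceivable history $\tau_{<t}$, a \textbf{table}
\[
V^t=\bigl(V^t_j(a)\bigr)_{j\in[n],\,a\in S},
\]
and agent $j$ sends $V_j^t(x_j)$ in iteration $t$. The output is a measurable function of $\tau$. We write $P_x$ for the law of $\tau$ on input $x$.

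\begin{definition}
$T^*(f)$ is the least $T$ for which some protocol with $T$ iterations outputs $f(x)$ with probability at least $2/3$, for every $x\in S^n$.
\end{definition}

There is no constraint on power or computation. Private randomness and independent receiver noise can be generated from the seed, so lower bounds on $T^*$ cover them too.

We also consider networks as in \cite{source}. There, every agent receives only the sum \eqref{eq:channel} over its in-neighbors, with separate coefficients for each link.

\section{Protocols Based on Max-Consensus}\label{sec:upper}
\begin{proposition}\label{prop:upper}
For every $f$, $T^*(f)\le\rk(f)$. One scalar signal in $[0,1]$ per agent and iteration suffices.
\end{proposition}
\begin{proof}
An agent whose literal has number $s$ sends $B^{s-nq}$. Let $s^*$ be the largest number held. As $B\to\infty$, $B^{nq-s^*}Y$ converges to one fading coefficient, which is almost surely nonzero. For large $B$, rounding $nq+\log_B|Y|$ therefore gives $s^*$ with arbitrarily small error probability, on each of the finitely many inputs.
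\end{proof}

The large dynamic range can be avoided by the familiar bitwise method, see, e.g., \cite{abari}.

\begin{proposition}\label{prop:network}
Consider a noiseless strongly connected network with a known bound $\Delta$ on its diameter and arbitrary positive fading coefficients. A deterministic on-off protocol lets every agent learn $f(x)$ in $\Delta\lceil\log_2(nq)\rceil\rk(f)$ iterations.
\end{proposition}
\begin{proof}
In each run, encode the numbers by $\lceil\log_2(nq)\rceil$ bits, preserving their order, and start with the most significant bit. Initially all agents are candidates. The candidates whose current bit is $1$ transmit, and every agent that receives a nonzero signal joins them. After $\Delta$ iterations, everybody knows whether such a candidate exists. If so, the candidates with bit $0$ withdraw. This reveals the maximum one bit at a time.
\end{proof}

Conversely, a lower bound on $T^*$ is a lower bound for a network of diameter at most two.

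\begin{proposition}\label{prop:star}
Consider a bidirectional star under Assumption~\ref{as:channel}. If a protocol with $T$ iterations lets the center output $f(x)$ with probability at least $2/3$ for all $x$, then $T^*(f)\le T+1$.
\end{proposition}
\begin{proof}
On the channel \eqref{eq:channel}, the center, say agent $1$, first sends the column $(1,x_1)^\top$ alone. The ratio of the outputs reveals $x_1$. From then on, the channel output plays the role of the center's reception. Everybody can compute the center's signals, and the seed supplies the fading on the links from the center to the leaves.
\end{proof}

\section{Tight Bounds for Symmetric Functions}\label{sec:sym}
\subsection{Comparing Two Transcripts}
The following standard coupling argument is used throughout. An \emph{alarm} is a rule that decides from $\tau_{<t}$ whether to stop before iteration $t$.

\begin{lemma}\label{lem:couple}
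Consider two random transcripts with the same law of $\tau_0$, and with conditional laws $K_t$ and $K'_t$ of $Y_t$ given $\tau_{<t}$. Fix two alarms, and let $\nu$ be the first iteration before which one is raised, or $T+1$ if there is none. Let $p_1,p_2$ be the probabilities that the respective alarms are ever raised, each computed under either of the two laws. Then the transcripts have total variation distance at most $e+p_1+p_2$ in both of the following cases:
\begin{itemize}
\item[a)] $e=\E\sum_{t<\nu}\TV(K_t,K'_t)$, computed under either law;
\item[b)] $e=\sqrt{2b}$, where $\sum_{t<\nu}H^2(K_t,K_t')\le b$ along every transcript.
\end{itemize}
\end{lemma}
\begin{proof}
The transcripts stopped before $\nu$ are within distance $e$. In case a), couple the steps optimally for as long as the histories agree. The measure of the agreeing histories is dominated by both laws. In case b), backward induction and $(1-h)(1-h')\ge1-h-h'$ give $H^2\le b$. Now couple the stopped transcripts optimally. If they agree and are incomplete, the same alarm has been raised in both.
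\end{proof}

\subsection{The Influence of a Single Agent}
\begin{proposition}\label{prop:graph}
Consider a graph on a nonempty subset of $S^n$. Suppose that every edge joins two vectors that differ at exactly one agent and have different values of $f$, and that the edges at any vertex involve distinct agents. Under Assumption~\ref{as:channel}, $T^*(f)$ is at least $c$ times the average degree.
\end{proposition}
\begin{proof}
Fix the signals $V_j$ of one iteration. Let $\mathcal K$ be the random set of agents all of whose coefficients are smooth. Put $G_{\mathcal K}=\sum_{l\in\mathcal K}V_lV_l^\top$ and
\[
\lambda_j=\E\,\|V_j\|^2_{G_{\mathcal K\cup\{j\}}}.
\]
Such leverage scores relative to a random subset are used in \cite{cohen}. Since $\mathcal K\cup\{j\}$ is independent of the event $j\in\mathcal K$,
\begin{equation}\label{eq:lev}
\omega^d\sum_j\lambda_j=\E\sum_{j\in\mathcal K}\|V_j\|_{G_{\mathcal K}}^2\le d.
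\end{equation}

We claim that $H^2(Y,Y-V_j\xi_j)\le C\lambda_j$. Condition on $\mathcal K\setminus\{j\}$ and on the coefficients of all agents outside this set. Write $s=\|V_j\|^2_{G_{\mathcal K\cup\{j\}}}$. If $s>1/2$, use $H^2\le1\le2s$. Otherwise $G_{\mathcal K\setminus\{j\}}\succeq G_{\mathcal K\cup\{j\}}/2$. Then adding $V_j\xi_j$ amounts to shifting the remaining smooth coefficients by a vector of squared length at most $2s|\xi_j|^2$. This costs at most $Cs|\xi_j|^2$ in $H^2$. Averaging proves the claim.

Now take a protocol for $f$ with $T$ iterations. Let $\lambda^t_j(x)$ be the score in iteration $t$ on input $x$, and let $w_j(x)$ be the expectation of $\sum_t\lambda_j^t(x)$ under $P_x$. Consider an edge $xx'$ at agent $j$. After a common history, $Y-V_j\xi_j$ has the same law on both inputs. Thus
\[
H^2(K_t,K_t')\le C\bigl(\lambda^t_j(x)+\lambda^t_j(x')\bigr).
\]
Raise an alarm before iteration $t$ if the sum of either score up to and including $t$ exceeds a small constant $c_0$. Lemma~\ref{lem:couple}b) and Markov's inequality give
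\[
\tfrac13\le\TV(P_x,P_{x'})\le\tfrac16+\bigl(w_j(x)+w_j(x')\bigr)/c_0 .
\]
Sum over the edges. By \eqref{eq:lev}, each vertex contributes at most $\sum_jw_j(x)\le CT$.
\end{proof}

Let $n_a(x)$ be the number of agents in state $a$. For a symmetric $f$, let $\theta(f)$ be the largest value of $\min\{n_a(x),n_b(x')\}$ over all pairs with $f(x)\ne f(x')$ in which $x'$ arises from $x$ by changing one state from $a$ to $b$. Put $\theta(f)=0$ if $f$ is constant.

\begin{theorem}\label{th:sym}
Under Assumption~\ref{as:channel}, every symmetric function $f$ on $S^n$ satisfies
\[
c\,\theta(f)\le T^*(f)\le\rk(f)\le q\,\theta(f).
\]
With constants independent of $q$, the $m$-th largest state has $T^*=\Theta(\min\{m,n+1-m\})$, and the exact average has $T^*=\Theta(n)$.
\end{theorem}
\begin{proof}
Take $x,x'$ attaining $\theta=\theta(f)$. Join a permutation of $x$ to a permutation of $x'$ if they differ at one agent. This graph has minimum degree $\theta$, so Proposition~\ref{prop:graph} gives the lower bound.

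For each $a$, $\theta$ runs determine $\min\{n_a(x),\theta\}$: give the highest priorities to the literals $(j,a)$ not yet found. Suppose that two vectors have the same truncated counts. Their counts can be made equal by repeatedly moving an agent from a state with a surplus to a state with a deficit. In each move, the old state has more than $\theta$ agents beforehand, and the new state has more than $\theta$ agents afterwards. Hence no move changes $f$, and the truncated counts determine $f$.

For the $m$-th largest state, two states already give $\theta\ge\min\{m,n+1-m\}$. Listing the agents from the top or from the bottom takes this many runs. For the average, $\theta\ge n/2$ and $\rk\le n$.
\end{proof}

\subsection{Comparison with Orthogonal Access}
Time division collects all states in $n$ iterations. By Theorem~\ref{th:sym}, superposition improves on this by a factor of order $n/m$ for the $m$-th largest state, $m\le n/2$. For the exact median or average, it gains at most a constant factor, even without noise.

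\section{Completeness of Max-Consensus}\label{sec:main}
\subsection{Key Idea}
If $\mu$ has nonzero mean, one iteration counts the transmitting agents to within $O(\sqrt n)$. A protocol can therefore watch many large groups of agents at once, and the block sensitivity argument of \cite{nisan} does not apply. We do not simulate the protocol step by step. Instead, we use it to uncover structure in $f$, in three steps.

First, we cover $S^n$ by few boxes, such that $f$ is constant near each input within the box assigned to it. Second, we show that some literal is excluded by many of these boxes. Otherwise, a random input could be pushed into any one of many boxes, which forces the value of $f$, while a correlated Gaussian perturbation hides the push from the protocol. Third, we give such literals the highest priority. Every run then either determines $f$ or eliminates many boxes.

In this section, $\alpha=1/100$. We fix a protocol that computes $f$ with error probability at most $\alpha$ in $T$ iterations, where $1\le T\le n$.

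\subsection{Two Properties of the Channel}
\begin{lemma}\label{lem:replace}
Let $Y=\sum_jV_j\xi_j$, $Y'=\sum_jV_j'\xi_j$ and $G=\sum_jV_jV_j^\top$. Suppose that $V'_j=V_j$ outside a set $J$ with $\sum_{j\in J}\|V_j\|_G^2\le1/2$. Then, for every $u\in\R^d$,
\[
\TV(Y',Y+u)\le C\sqrt\Lambda\;\E\|Y'-Y-u\|_G+\alpha/T.
\]
\end{lemma}
\begin{proof}
First let $J=\emptyset$. We may assume that $u$ is in the range of $G$, and choose coordinates on this range in which $G=I$. Let $v_l$ be the columns of all the $V_j$. Call $v_l$ \emph{heavy} if $|v_l|^2>\lambda:=c/\Lambda$, and \emph{light} otherwise. There are at most $d/\lambda$ heavy columns. The random matrix
\[
G'=\sum_{\text{heavy}}v_lv_l^\top+\omega^{-1}\!\!\sum_{\text{light, smooth}}\!\!v_lv_l^\top
\]
has mean $I$, and $\sum_{\text{light}}|v_l|^4\le\lambda d$. Hoeffding's inequality, applied to each entry, shows that $G'\succeq I/2$ except with probability
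\[
2d^2\exp\bigl(-\omega^2/(2\lambda d^3)\bigr)\le\alpha/T .
\]
Condition on the set of light smooth columns, and assume $G'\succeq I/2$. Then $u=\sum_ls_lv_l$, where $|s|\le C|u|$ and only heavy or light smooth columns occur. Shifting their coefficients by $s_l$ costs at most $C\sum_{\text{heavy}}|s_l|+C|s|\le C\sqrt\Lambda\,|u|$ in total variation.

For general $J$, condition on $(\xi_j)_{j\in J}$. Now $Y'$ and $Y+u$ are translates of $\sum_{j\notin J}V_j\xi_j$, and the translations differ by $Y'-Y-u$. Since $\sum_{j\notin J}V_jV_j^\top\succeq G/2$, the first case applies.
\end{proof}

For a table $V$, let $G(V,x)=\sum_jV_j(x_j)V_j(x_j)^\top$.

\begin{lemma}\label{lem:net}$ $
\begin{itemize}
\item[a)] For each table $V$, there are matrices $\hat G(V,x)$, taking at most $e^{C\Lambda}$ values as $x$ varies, with $\frac12G(V,x)\preceq\hat G(V,x)\preceq2G(V,x)$.
\item[b)] Let $M=CT\Lambda$. There are a probability law $Q$ on transcripts and laws $\tilde P_x$ such that $\TV(\tilde P_x,P_x)\le\alpha$ and $\tilde P_x\le e^MQ$ for all $x$.
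\end{itemize}
\end{lemma}
\begin{proof}
Among the columns of the $V_j(x_j)$, choose a basis of their span with maximum volume. For a given table there are at most $(nqd+1)^d$ possible bases. By Cramer's rule, all transmitted columns have coordinates in $[-1,1]$ in this basis. In these coordinates, $G(V,x)\succeq I$, and its entries are at most $nd$ in absolute value. Rounding them to multiples of $1/(2d)$ proves a).

The coordinate vector of $Y$ has a density bounded by $C$, because it is the vector of basis coefficients plus an independent vector. Let $\tilde P_x$ be the law of $\tau$ conditioned on the event that, in each iteration, the absolute values of all coefficients sum to at most $Cn^2$. By Markov's inequality and $T\le n$, this event has probability at least $1-\alpha$. On it, all coordinates of $Y$ lie in $[-Cn^2,Cn^2]$.

Under $Q$, draw the seed as usual. In each iteration, choose uniformly a linearly independent, possibly empty, list of columns from the current table. Output their combination with independent uniform coefficients in $[-Cn^2,Cn^2]$. Each step of $\tilde P_x$ is at most $e^{C\Lambda}$ times this step, which proves b).
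\end{proof}

\subsection{Local Certificates}
\begin{lemma}\label{lem:local}
For every integer $\ell\ge1$, one can assign to each $x\in S^n$ a box $\rho^\ell(x)\ni x$ with two properties. Every $x'\in\rho^\ell(x)$ that differs from $x$ at no more than $\ell$ agents satisfies $f(x')=f(x)$. The number $N_\ell$ of distinct boxes satisfies
\begin{equation}\label{eq:N}
\ln N_\ell\le C\ell^2T^2\Lambda^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix $x$. For a transcript $\tau$, define
\[
s_\tau(j,a)=\sum_{t=1}^T\|V^t_j(a)\|^2_{\hat G(V^t,x)}\in[0,\infty].
\]
Then $\sum_js_\tau(j,x_j)\le2dT$. Call $x'$ a \emph{rival} if $f(x')\ne f(x)$ and $J=\{j:x'_j\ne x_j\}$ has at most $\ell$ elements. For a rival, put
\[
\sigma=\sum_{j\in J}\bigl(s_\tau(j,x_j)+s_\tau(j,x'_j)\bigr),
\]
and let $\sigma_t$ be the contribution of iteration $t$. Let $\eta=c/(\ell T\Lambda)\le1/4$, and raise an alarm before iteration $t$ if $\sigma_1+\dots+\sigma_t>\eta$. Until then, Lemma~\ref{lem:replace} bounds the distance between the steps of $P_x$ and $P_{x'}$ by $C\sqrt{\Lambda\ell\sigma_t}+\alpha/T$. These bounds sum to at most $C\sqrt{\Lambda\ell T\eta}+\alpha\le2\alpha$. As $\TV(P_x,P_{x'})\ge1-2\alpha$, Lemma~\ref{lem:couple}a) gives $P_x(\sigma>\eta)\ge1-4\alpha$. Hence $\tilde P_x(\sigma>\eta)\ge3/4$.

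Let $m=\lceil C\ell\Lambda\rceil$. Call an $m$-tuple of transcripts \emph{good for $x$} if, for every rival, at least half of its members have $\sigma>\eta$. There are at most $(nq)^\ell$ rivals. By Hoeffding's inequality, a tuple drawn from $\tilde P_x^{\otimes m}$ is good with probability at least $1/2$. A tuple drawn from $Q^{\otimes m}$ is therefore good with probability at least $e^{-mM}/2$. Draw $\lceil2e^{mM}(n\ln q+1)\rceil$ independent tuples from $Q^{\otimes m}$. With positive probability, this list contains a good tuple for every $x$. Fix such a list.

Given $x$, take a good tuple from the list, and let $\bar s$ be the average of $s_\tau$ over it. Call agent $j$ \emph{pinned} if $\bar s(j,x_j)>\eta/(4\ell)$, and set
\[
\rho^\ell(x)_j=\begin{cases}\{x_j\}&\text{if $j$ is pinned},\\ \{a:\bar s(j,a)\le\eta/(4\ell)\}&\text{otherwise}.\end{cases}
\]
This box contains $x$. For a rival in the box, the average of $\sigma$ would be at most $\eta/2$, whereas goodness makes it larger than $\eta/2$. So the box contains no rival.

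At most $8dT\ell/\eta=O(\ell^2T^2\Lambda)$ agents are pinned. The box is determined by their literals, by the tuple, and by the $mT$ matrices $\hat G$. Hence $\ln N_\ell=O(\ell^2T^2\Lambda^2+mM+mT\Lambda)$, which is \eqref{eq:N}.
\end{proof}

The next lemma extends the conclusion to points far from the center of a box. Its proof counts minimal sensitive blocks, in the spirit of \cite{cdmrs}.

\begin{lemma}\label{lem:robust}
Fix $y\in S^n$. Let $Z\subseteq[n]$ contain each agent independently with probability at least $\gamma$. With probability at least $1-N_1e^{-\gamma\ell}$, every $x\in\rho^\ell(y)$ that agrees with $y$ on $Z$ satisfies $f(x)=f(y)$.
\end{lemma}
\begin{proof}
Let $x\in\rho^\ell(y)$ and $f(x)\ne f(y)$. Reset states to those of $y$, one at a time, for as long as this is possible without reaching the value $f(y)$. Let $x^*$ be the final vector, and let $B$ be the set where it differs from $y$. Since $x^*\in\rho^\ell(y)$, we have $|B|>\ell$.

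Resetting any $j\in B$ changes $f(x^*)$, so $y_j\notin\rho^1(x^*)_j$. For $j\notin B$, we have $y_j=x^*_j\in\rho^1(x^*)_j$. Thus $B$ is determined by $y$ and $\rho^1(x^*)$, and at most $N_1$ sets $B$ arise. The set $Z$ misses each with probability at most $e^{-\gamma\ell}$. If $Z$ meets them all, every $x$ as above differs from $y$ somewhere on $Z$.
\end{proof}

\subsection{Hiding a Change of Many States}
Gaussian backgrounds are a standard tool against adaptive linear measurements, see, e.g., \cite{price}. Here the change to be hidden also erases part of the background. We choose the covariance as a fixed point, so that the erasure is hidden as well.

\begin{lemma}\label{lem:mask}
Let $i$ be uniform on a finite set. For each $i$, let $\Pi_i$ be the projection of $\R^m$ onto a set of coordinates, and let $h_i\in[-1,1]^m$ be supported on that set. Suppose that each coordinate belongs to the $i$-th set with probability at most $\varepsilon>0$. Let $\kappa\ge1$ and $\kappa\varepsilon\le1/2$.

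Then there is a centered Gaussian vector $g$, independent of $i$ and with all variances at most $4\kappa\varepsilon$, such that the following holds. For every randomized procedure making $s\ge1$ adaptive scalar linear measurements, the total variation distance between its outputs on $g$ and on $g-\Pi_ig+h_i$, averaged over $i$, is at most $Cs^{3/2}/\sqrt\kappa$.
\end{lemma}
\begin{proof}
The map $\Psi(A)=\kappa\,\E_i[\Pi_iA\Pi_i]$ preserves positive semidefiniteness, and it multiplies each entry by a number in $[0,1/2]$. Let $g$ have covariance
\[
\Sigma=\sum_{r\ge0}\Psi^r\bigl(\kappa\varepsilon I+\kappa\,\E_i[h_ih_i^\top]\bigr).
\]
This matrix is positive definite, its diagonal entries are at most $4\kappa\varepsilon$, and
\[
\Sigma\succeq\kappa\,\E_i\bigl[h_ih_i^\top+\Pi_i\Sigma\Pi_i\bigr].
\]
After multiplication by $\Sigma^{-1/2}$, the two vectors become a standard Gaussian vector $g_0$ and $(I-B_i)g_0+b_i$. Here $B_i=\Sigma^{-1/2}\Pi_i\Sigma^{1/2}$ and $b_i=\Sigma^{-1/2}h_i$, so that
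\begin{equation}\label{eq:iso}
\E_i\bigl[b_ib_i^\top+B_iB_i^\top\bigr]\preceq I/\kappa .
\end{equation}

Fix the randomness of the procedure. By Gram--Schmidt, we may assume that $s\le m$ and that the measurement directions are orthonormal. For a sequence of answers $v\in\R^s$, let $U=U(v)$ have as rows the directions used along $v$. Define
\[
\varphi_i(v)^2=|Ub_i|^2+\operatorname{tr}(UB_iB_i^\top U^\top).
\]
By \eqref{eq:iso}, $\E_i\varphi_i(v)\le\sqrt{s/\kappa}$ for every $v$.

On input $g_0$, the answers are standard normal. For the other input, put $\Gamma=(U-UB_i)(U-UB_i)^\top$. Where $\varphi_i\le1/6$, the operator norm of $\Gamma-I$ is at most $3\varphi_i\le1/2$. On this set, the answers have a density, whose value at $v$ is that of the normal density with mean $Ub_i$ and covariance $\Gamma$. Indeed, given the earlier answers, the next one has the same nondegenerate Gaussian law as if the rows of $U$ had been fixed in advance.

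The logarithm of the ratio of this density to the standard one is
\[
-\tfrac12\ln\det\Gamma-\tfrac12(v-Ub_i)^\top\Gamma^{-1}(v-Ub_i)+\tfrac12|v|^2\;\ge\;-C\varphi_i\,(s+|v|^2).
\]
Where $\varphi_i>1/6$, we have $C\varphi_i(s+|v|^2)\ge1$. Hence the total variation distance is at most $C\,\E[\varphi_i(v)(s+|v|^2)]$, with $v$ standard normal. Averaging over $i$ completes the proof.
\end{proof}

We now fix the parameters in the following order. Each constant is chosen sufficiently large or small, given the preceding ones.
\begin{equation}\label{eq:param}
\begin{gathered}
D=\lceil\Lambda\rceil+2,\qquad W=CDM,\qquad \delta=\frac{c}{\Lambda DWT^2},\qquad\kappa=CT^3,\\
\varepsilon=\frac{c\,\delta^2}{\kappa\Lambda},\qquad k=\Bigl\lceil\frac{D(D+2)}{2\varepsilon}\Bigr\rceil,\qquad\ell=\lceil8k\ln(N_1/\alpha)\rceil .
\end{gathered}
\end{equation}
By \eqref{eq:N},
\begin{equation}\label{eq:sizes}
k=O(T^9\Lambda^{11}),\qquad\ell=O(T^{11}\Lambda^{13}),\qquad\ln N_\ell=O(T^{24}\Lambda^{28}).
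\end{equation}

\begin{lemma}\label{lem:split}
Let $f$ take values in $\{0,1\}$. Let $y^1,\dots,y^{2k}$ be points of a box $X$, not necessarily distinct, exactly $k$ of which have value $1$. Then some literal of $X$ is excluded by $\rho^\ell(y^i)$ for more than $D$ indices $i$.
\end{lemma}
\begin{proof}
Suppose not, and write $R^i=\rho^\ell(y^i)$. Let $i$ be uniform on $[2k]$. We construct a random input whose value is almost always $f(y^i)$, although its transcript is almost independent of $i$.

\emph{Step 1: the random input.}
For each agent $j$, pick $a_j\in X_j$ and put
\[
A_j=\{a_j\}\cup\{y^l_j:l\in[2k],\ a_j\notin R^l_j\}.
\]
Then $|A_j|\le D+1$, and $A_j$ meets $R^l_j$ for every $l$. Draw $z\in X$ with independent coordinates, independently of $i$. With probability $1/2$, $z_j$ is a uniform entry of the list $y^1_j,\dots,y_j^{2k}$, and otherwise it is uniform on $A_j$. Let
\[
F_i=\{j:A_j\cup\{z_j\}\not\subseteq R_j^i\}.
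\]
For all $z$ and $j$,
\begin{equation}\label{eq:spread}
\Pr\nolimits_i(j\in F_i)\le D(D+2)/(2k)\le\varepsilon .
\end{equation}

Consider real vectors indexed by the literals $(j,a)$ with $a\in A_j$. Let $\Pi_i$ project onto those with $j\in F_i$. For each $j$ with $z_j\notin R^i_j$, choose one literal $(j,a)$ with $a\in A_j\cap R^i_j$, and let $e_i$ be the indicator vector of the chosen literals. Given $z$, take $g$ from Lemma~\ref{lem:mask} with $h_i=e_i-\delta\Pi_i\mathbf 1$. Put
\[
p^0=\delta\mathbf 1+g,\qquad p^i=(I-\Pi_i)p^0+e_i=\delta\mathbf 1+g-\Pi_ig+h_i .
\]
Call $g$ \emph{small} if all its entries lie in $[-\delta,\delta]$. This fails with probability at most $2nq\,e^{-\delta^2/(8\kappa\varepsilon)}\le\alpha$, and in that case we set $x=z$.

If $g$ is small, then $p^i\ge0$. Moreover, $r_j=\sum_ap^i_{ja}$ equals $0$ or $1$ for $j\in F_i$, and $r_j\le2\delta(D+1)\le1/2$ for $j\notin F_i$. Take fresh independent variables $U_j$, uniform on $(0,1)$. If $U_j\le r_j$, \emph{redraw} agent $j$: independently choose $x_j=a$ with probability $p^i_{ja}/r_j$. Otherwise, put $x_j=z_j$.

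For small $g$, the construction gives $x\in R^i$. If $z_j=y^i_j$, then $r_j\le1/2$. Hence $x$ agrees with $y^i$ on
\[
Z=\{j:z_j=y_j^i,\ U_j>1/2\}.
\]
Given $i$, this set contains each agent independently with probability at least $1/(8k)$. By Lemma~\ref{lem:robust} and the choice of $\ell$, $f(x)=f(y^i)$ with probability at least $1-2\alpha$. Therefore
\begin{equation}\label{eq:correct}
\Pr\bigl(\text{the protocol outputs $f(y^i)$ on input $x$}\bigr)\ge1-3\alpha .
\end{equation}

\emph{Step 2: few agents are conspicuous.}
For a table $V$, write $G=G(V,z)$ and
\[
w_j=\min\Bigl\{1,\max_{a\in A_j\cup\{z_j\}}\|V_j(a)\|_G^2\Bigr\}.
\]
Call $V$ \emph{regular} for $z$ if $\sum_jw_j\le W$. We claim that every fixed table satisfies
\begin{equation}\label{eq:regular}
\Pr\nolimits_z(V\text{ is not regular})\le\alpha e^{-M}/T .
\end{equation}
Fix one of the $e^{C\Lambda}$ matrices $\hat G$ of Lemma~\ref{lem:net}a). Put
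\[
\hat w_j=\min\Bigl\{1,\max_{a\in A_j}\|V_j(a)\|_{\hat G}^2\Bigr\},\qquad\zeta_j=\min\bigl\{1,\|V_j(z_j)\|^2_{\hat G}\bigr\}.
\]
The $\hat w_j$ are deterministic. The $\zeta_j$ are independent, and $\E\zeta_j\ge\hat w_j/(2D+2)$. If $\hat G=\hat G(V,z)$, then $\sum_j\zeta_j\le2d$ and $\sum_jw_j\le d+2\sum_j\hat w_j$. So irregularity requires a matrix $\hat G$ with $\sum_j\hat w_j>(W-d)/2$ and $\sum_j\zeta_j\le2d$. Since $\E e^{-\zeta_j}\le e^{-\E\zeta_j/2}$, a union bound limits the probability to
\[
\exp\Bigl(C\Lambda+2d-\frac{W-d}{8(D+1)}\Bigr).
\]
The choice of $W$ gives \eqref{eq:regular}.

Let $\mathcal I_z$ be the set of transcripts along which some table is irregular for $z$. By \eqref{eq:regular} and Fubini's theorem, $\E_zQ(\mathcal I_z)\le\alpha e^{-M}$. By Lemma~\ref{lem:net}b), $P_x(\mathcal I_z)\le\alpha+e^MQ(\mathcal I_z)$ for all $x$ simultaneously. Hence, although $x$ depends on $z$,
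\begin{equation}\label{eq:alarm1}
\E\,P_x(\mathcal I_z)\le2\alpha .
\end{equation}

\emph{Step 3: a linearized channel.}
Given $z$ and any real vector $p$, let $L(p)$ be the transcript obtained by answering each table $V$ with
\[
\sum_jV_j(z_j)\xi_j+u(p),\qquad u(p)=\sum_{j:\,w_j<1}\ \sum_{a\in A_j}p_{ja}\bigl(V_j(a)-V_j(z_j)\bigr)\E\xi_j ,
\]
using fresh fading in each iteration. Generating $L(p)$ takes $dT$ adaptive linear measurements of $p$. Lemma~\ref{lem:mask} and the choice of $\kappa$ give
\begin{equation}\label{eq:null}
\TV\bigl((z,i,L(p^i)),\,(z,i,L(p^0))\bigr)\le\alpha .
\end{equation}
In the second triple, $i$ is independent of the other two components.

Say that a table \emph{exposes} $i$ if it is regular and $\sum_{j\in F_i}w_j>\delta W$. By \eqref{eq:spread} and Markov's inequality, some table along $L(p^0)$ exposes $i$ with probability at most $T\varepsilon/\delta\le\alpha$. Thus, by \eqref{eq:null},
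\begin{equation}\label{eq:alarm2}
\Pr\bigl(\text{some table along $L(p^i)$ exposes $i$}\bigr)\le2\alpha .
\end{equation}

\emph{Step 4: the linearization is accurate.}
Fix $z$, $i$, a small $g$, and a regular table that does not expose $i$. Then
\[
\sigma:=\sum_jr_jw_j\le(2D+3)\,\delta W .
\]
Let $J$ be the set of redrawn agents. By Markov's inequality, $\sum_{j\in J}w_j\le1/2$ except with probability $2\sigma$. When this holds, Lemma~\ref{lem:replace} applies to $Y=\sum_jV_j(z_j)\xi_j$ and $Y'=\sum_jV_j(x_j)\xi_j$, and $Y'-Y-u(p^i)$ equals
\[
\Xi=\sum_{j:\,w_j<1}\bigl(V_j(x_j)-V_j(z_j)\bigr)\xi_j-u(p^i).
\]
Over the redrawing and the fading, $\Xi$ is a sum of independent centered vectors, so $\E\|\Xi\|_G^2\le C\sigma$. By the choice of $\delta$,
\begin{equation}\label{eq:step}
\E_x\TV\bigl(Y',Y+u(p^i)\bigr)\le2\sigma+C\sqrt{\Lambda\sigma}+\alpha/T\le2\alpha/T .
\end{equation}

For each $(z,i,g,x)$ with $g$ small, apply Lemma~\ref{lem:couple}a) to the true transcript $\tau\sim P_x$ and to $L(p^i)$. The first alarm is an irregular table, evaluated under $P_x$. The second is a table exposing $i$, evaluated under $L(p^i)$. Evaluate the sum of the one-step distances under $L(p^i)$ as well. Given $(z,i,g)$, neither this law nor the alarms depend on $x$, so \eqref{eq:step} bounds the average of that sum by $2\alpha$. Adding \eqref{eq:alarm1}, \eqref{eq:alarm2} and the probability that $g$ is not small, we get
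\[
\TV\bigl((i,\tau),\,(i,L(p^i))\bigr)\le7\alpha .
\]
With \eqref{eq:correct} and \eqref{eq:null}, the output computed from $L(p^0)$ therefore equals $f(y^i)$ with probability at least $1-11\alpha>1/2$. But $f(y^i)$ is a fair bit independent of $L(p^0)$, a contradiction.
\end{proof}

\subsection{Protocol Design}
It remains to turn Lemma~\ref{lem:split} into priorities. The counting follows the conversion of covers into decision trees in \cite{eh}.

\begin{proposition}\label{prop:boolean}
If $f$ takes values in $\{0,1\}$, then $\rk(f)\le1+4k\ln N_\ell=O(T^{33}\Lambda^{39})$.
\end{proposition}
\begin{proof}
For a box $X$ and $b\in\{0,1\}$, let
\[
\mathcal A_b(X)=\{\rho^\ell(y):y\in X,\ f(y)=b\},\qquad\Phi(X)=|\mathcal A_0(X)|\,|\mathcal A_1(X)| .
\]
The integer $\Phi(X)$ is monotone in $X$ and at most $N_\ell^2$. It vanishes exactly when $f$ is constant on $X$.

Let $\Phi(X)>0$. We claim that some literal of $X$ is excluded by at least a fraction $1/(2k)$ of $\mathcal A_0(X)$ or of $\mathcal A_1(X)$. Otherwise, draw $k$ boxes uniformly and independently from each family. For each literal of $X$, the expected number of drawn boxes excluding it is at most $1$. By the Chernoff bound, this number exceeds $D$ with probability at most $e^{e-1-D}<1/(nq)$. So some draw excludes every literal of $X$ at most $D$ times, contradicting Lemma~\ref{lem:split}.

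Let $(j,a)$ be such a literal. A box that excludes it cannot be $\rho^\ell(y)$ for a vector with $y_j=a$. Hence
\begin{equation}\label{eq:drop}
\Phi\bigl(X\cap\{x_j=a\}\bigr)\le\Bigl(1-\frac1{2k}\Bigr)\Phi(X).
\end{equation}
Also, $X\cap\{x_j\ne a\}$ is nonempty, because some $\rho^\ell(y)$ with $y\in X$ excludes $(j,a)$.

Suppose that the input is known to lie in $X$. Give $(j,a)$ the highest priority, and remove $a$ from $X_j$. Repeat in the smaller box with the next priority, until $f$ is constant on the remaining box. Give all other literals lower priorities, and perform one run.

If the run returns a selected literal, the input holds none of those selected before it. By \eqref{eq:drop} and monotonicity, the input then lies in a known box with potential at most $(1-1/(2k))\Phi(X)$. Otherwise it lies in the remaining box, and its value is known. Starting from $X=S^n$, the potential is zero after at most $1+4k\ln N_\ell$ runs. Now use \eqref{eq:sizes}.
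\end{proof}

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:channel}, there is a constant $C=C(d,\mu)$ such that, for all $n,q\ge2$, every function $f$ defined on all of $S^n$ satisfies
\[
T^*(f)\le\rk(f)\le C\,T^*(f)^{34}\ln^{40}(nq).
\]
\end{theorem}
\begin{proof}
The first inequality is Proposition~\ref{prop:upper}. For the second, we may assume that $f$ is not constant, so that $T^*(f)\ge1$. A constant number of repetitions and a majority vote give a protocol with error at most $\alpha$ and $T=O(T^*(f))$ iterations. If $T>n$, use $\rk(f)\le n$.

Otherwise, by Lemma~\ref{lem:net}b), each value of $f$ is output under $Q$ with probability at least $(1-2\alpha)e^{-M}$. Thus $f$ has at most $2e^M$ values, which we encode by $O(T\Lambda)$ bits. The same protocol computes each bit with error at most $\alpha$. Apply Proposition~\ref{prop:boolean} to each bit and add the numbers of runs.
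\end{proof}

\begin{corollary}
Let $f_n$ be total functions of $n$ states with $\ln q\le(\ln n)^{O(1)}$. The following are equivalent.
\begin{itemize}
\item[a)] $T^*(f_n)\le(\ln n)^{O(1)}$ for some $(d,\mu)$ satisfying Assumption~\ref{as:channel}.
\item[b)] The same holds for every such $(d,\mu)$.
\item[c)] $f_n$ is determined by $(\ln n)^{O(1)}$ runs of max-consensus.
\item[d)] For every $\Delta$, a deterministic on-off protocol with $\Delta(\ln n)^{O(1)}$ iterations lets all agents learn $f_n(x)$, in every noiseless strongly connected network of diameter at most $\Delta$ and for all positive fading coefficients.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{th:main} makes a), b) and c) equivalent. Proposition~\ref{prop:network} shows that c) implies d). Proposition~\ref{prop:star}, with a Rayleigh law, shows that d) implies a).
\end{proof}

\subsection{Examples}
\begin{example}[A polynomial loss is necessary]\label{ex:xor}
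For a Boolean function $\phi$ of $n/2$ bits, let $f(x)=\phi(x_1\oplus x_2,\dots,x_{n-1}\oplus x_n)$. Then $\rk(f)$ is at least the deterministic query complexity of $\phi$, by a standard simulation. To answer a run, scan the literals downwards, using the states already fixed. On reaching a pair that is not yet fixed, query its parity, and fix its states so that the current literal is held.

On the other hand, $T^*(f)$ is at most twice the randomized query complexity of $\phi$. Ambainis et al.\ \cite{ambainis} construct total functions of $m$ bits whose deterministic and randomized query complexities are $m$ and $\sqrt m$, up to polylogarithmic factors. So the exponent $34$ cannot be replaced by any number below $2$.
\end{example}

\begin{example}[Pairwise agreement]
With $\phi=\mathrm{OR}$, the function above tests whether $n/2$ prescribed pairs of agents all agree. Its rank is at least $n/2$, so Theorem~\ref{th:main} gives $T^*(f)\ge n^{\Omega(1)}$. Proposition~\ref{prop:graph} gives only a constant here, because an input with value $1$ has at most two neighbors with value $0$.
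\end{example}

\begin{example}[Totality is necessary]
Promise that the fraction of agents in state $1$ is at most $1/3$ or at least $2/3$. If $\mu$ has nonzero mean and $n$ is large, one iteration decides which case holds, by Chebyshev's inequality. Deterministic runs need $\Omega(n)$ steps, since an adversary can answer each run by fixing at most one new state.
\end{example}

\section{Conclusion}\label{sec:concl}
For total functions of quantized states, repeated max-consensus is as powerful as any protocol for a single-receiver channel with unknown independent fading, up to a polynomial in the running time and $\log(nq)$. The choice of the maximum in \cite{source} is therefore universal for exact computation on this channel. For symmetric functions on a fixed state set, the loss is only a constant factor.

The best exponent in Theorem~\ref{th:main} lies between $2$ and $34$ and remains open. So do the dependence on $q$, an efficient construction of the priorities, and a characterization for a given network with many receivers.

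\end{document}
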